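\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Tr}{tr}

\title{Decomposition of B-DC mappings\\ and a characterization of the lattices $L^1(\mu)\oplus C(T)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mapping into an ordered Banach space is B-DC when one convex function controls all its normalized positive scalarizations. Cone-convex mappings and delta-convex mappings have this property, and we ask whether every B-DC mapping is a sum of one of each. For a separable Banach lattice and a domain of dimension at least two, the answer is affirmative exactly when the lattice is isomorphic to $L^1(\mu)\oplus C(T)$. Every other separable lattice admits a B-DC mapping on the plane, with a quadratic control, outside the linear span of both classes. For a generating cone in a separable Banach space, all B-DC mappings are differences of cone-convex mappings exactly when the cone has an interior point. For mappings from $\R^n$ into $L^p$, the smoothness threshold for such a representation is $2+(n-1)/p$.
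\end{abstract}

\section{Introduction}

Many optimization models contain infinitely many constraints, indexed by time, by scenarios or by directions. It is customary to gather them in a single relation $\Phi(x)\in-\K$, where $\K$ is a closed convex cone in a Banach space $Y$. To apply the methods of DC programming to such a model, one has to decide what it means for the vector-valued mapping $\Phi$ to be a difference of convex functions.

There are two classical answers. The first uses the order, and asks that $\Phi$ be a difference of two $\K$-convex mappings. This is the setting of the convex--concave procedure for conic constraints (see, e.g., \cite{Dol,LB}). The second uses the norm, and leads to the delta-convex mappings of Vesel\'y and Zaj\'\i\v{c}ek \cite{VZ89}. Here a single convex function $h$, the control, makes $\langle\lambda,\Phi\rangle+h$ convex for every $\lambda$ in the dual unit ball. Correa, L\'opez and P\'erez-Aros \cite{CLP} proposed a third notion, that of a B-DC mapping, in which $\lambda$ only runs over a set of multipliers adapted to the constraint. For a cone in a normed space they use the positive part $\B$ of the dual ball. They derived optimality conditions for this class, which they regard as a small enlargement of the delta-convex one.

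This paper determines when the enlargement contains anything new. The sum of a $\K$-convex mapping and a delta-convex mapping is always $\B$-DC, and so we ask:
\begin{center}
\emph{Is every $\B$-DC mapping the sum of a $\K$-convex mapping and a delta-convex mapping?}
\end{center}
On the real line this is true whenever $Y$ is reflexive. On arbitrary domains it is true, for two unrelated reasons, when $Y=L^1(\mu)$ and when $Y=C(T)$ with $T$ compact. Our main result shows that, from dimension two on, \emph{a separable Banach lattice has this property if and only if it is lattice isomorphic to $L^1(\mu)\oplus C(T)$}. In all other cases, including $\ell^2$ and $c_0$, there is a $\B$-DC mapping on $\R^2$ with control $|x|^2$ that is not even a linear combination of mappings from the two classical classes.

The closest earlier work is \cite{VZ06}, where the two classical notions are compared with each other. It is proved there that delta-convex mappings of one real variable are differences of convex operators, for a class of lattices containing all $L^p$ spaces. It is also observed there that convex operators with values in $L^1$ are delta-convex, and we use that argument in the easy half of our main theorem. Examples separating the two notions on infinite-dimensional domains appear in \cite{DVZ,VZ89}. We know of no earlier study of the sum of the two classes. Placing fast oscillations along a sequence of segments is a familiar way to build counterexamples for DC functions (see, e.g., \cite{KM}). We use it to force inequalities in the range space.

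The rest of the article has the following structure. Section~\ref{sec:prelim} contains the definitions, the one-dimensional case, and two estimates along parallel lines. Section~\ref{sec:cones} treats general cones. Its result, Theorem~\ref{thm:cone}, shows in particular that the theorem of \cite{VZ06} fails on the plane in every separable lattice other than $C(T)$. The main result is Theorem~\ref{thm:main} in Section~\ref{sec:lattices}. Section~\ref{sec:appl} considers the spaces of infinite, stochastic and semidefinite programming, and Theorem~\ref{thm:smooth} there gives the exact smoothness threshold in $L^p$.

\section{Notation and preliminary results}\label{sec:prelim}

\subsection{Tools from convex analysis and lattice theory}

Throughout, $X$ is a Hausdorff locally convex space (lcs), $Y$ is a real Banach space with closed unit ball $\Ball_Y$, and $\K\subset Y$ is a closed convex cone. We write $y\le z$ for $z-y\in\K$, and set
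\[
\K^+:=\{\lambda\in Y^*:\langle\lambda,k\rangle\ge0\text{ for all }k\in\K\},\qquad \B:=\K^+\cap\Ball_{Y^*}.
\]
By the separation theorem,
\begin{equation}\label{eq:dist}
\dist(y,\K)=\max_{\lambda\in\B}\langle\lambda,-y\rangle .
\end{equation}
All mappings and control functions are assumed to be everywhere defined and continuous. We put $\Delta_uF(x):=F(x+u)-2F(x)+F(x-u)$, and $\partial_v^2$ stands for the second derivative in the direction $v$. Points of $\R^n=\R\times\R^{n-1}$ are written $x=(s,t)$, and $|x|$ is the Euclidean norm.

When $Y$ is a Banach lattice, $\K$ is always its positive cone, so that $\dist(y,\K)=\|y^-\|$. We use the Riesz decomposition property and the following standard facts (see, e.g., \cite{MN,Sch}).
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} For $\lambda_1,\dots,\lambda_q\in\K^+$ and $k\ge0$, the Riesz--Kantorovich formula reads
\[
\Big\langle\bigvee_i\lambda_i,k\Big\rangle=\sup\Big\{\sum_i\langle\lambda_i,k_i\rangle:k_i\ge0,\ \sum_ik_i=k\Big\}.
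\]
Since $Y^*$ is Dedekind complete, band projections give pairwise disjoint $\mu_i$ with $0\le\mu_i\le\lambda_i$ and $\bigvee_i\lambda_i=\bigvee_i\mu_i=\sum_i\mu_i$.
\item\label{L2} A \emph{component} of $e\ge0$ is a vector $c$ with $c\wedge(e-c)=0$. Sums of disjoint components, norm limits of components, and components of components are again components of $e$.
\item\label{L3} (Kakutani) A Banach lattice whose norm is additive on the positive cone is lattice isometric to some $L^1(\mu)$. A Banach lattice whose unit ball is an order interval $[-e,e]$ is lattice isometric to $C(T)$ for some compact $T$.
\end{enumerate}
If $u$ is a $C^1$ curve in a Banach lattice and $I$ is an interval of length $\delta$, then averaging the identity $u(t)=u(t')+\int_{t'}^tu'$ over $t'\in I$ gives
\begin{equation}\label{eq:sob}
|u(t)|\le\int_I\big(\delta^{-1}|u|+|u'|\big)\qquad\text{for all }t\in I.
\end{equation}

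\subsection{B-DC mappings and basic properties}

\begin{definition}
Let $F:X\to Y$, and let $h:X\to\R$ be convex.
\begin{enumerate}[label=\roman*)]
\item $F$ is \emph{$\K$-convex} if $\langle\lambda,F\rangle$ is convex for all $\lambda\in\K^+$. It is \emph{$\K$-DC} if it is a difference of two $\K$-convex mappings.
\item $F$ is \emph{delta-convex with control $h$} \cite{VZ89} if $\langle\lambda,F\rangle+h$ is convex for all $\lambda\in\Ball_{Y^*}$.
\item $F$ is \emph{$\B$-DC with control $h$} \cite{CLP} if $\langle\lambda,F\rangle+h$ is convex for all $\lambda\in\B$.
\end{enumerate}
\end{definition}

By continuity and \eqref{eq:dist}, $\K$-convexity, ii) and iii) are respectively equivalent to
\begin{equation}\label{eq:three}
\Delta_uF(x)\in\K,\qquad \|\Delta_uF(x)\|\le\Delta_uh(x),\qquad \dist(\Delta_uF(x),\K)\le\Delta_uh(x)
\end{equation}
for all $x,u\in X$. Hence the sum of a $\K$-convex mapping and a delta-convex mapping is $\B$-DC.

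\begin{remark}\label{rem:general}
The set $\B$ is the generator of $\K^+$ used for normed spaces in \cite[Section~4]{CLP}. It is also the polar of $\{y:\dist(y,-\K)\le1\}$, so the same class appears in \cite[Section~3]{CLP} when a bounded violation of the constraint is allowed. Every $w^*$-compact subset of $\K^+$ lies in a multiple of $\B$. Therefore our counterexamples are B-DC for every other choice of generator. They also transfer from $\R^2$ to every lcs of dimension at least two, by composition with a continuous projection onto a plane.
\end{remark}

On the line, second differences can be prescribed freely, and this settles our question in reflexive spaces.

\begin{proposition}\label{prop:line}
Let $Y$ be reflexive, and let $F:\R\to Y$ be $\B$-DC with control $h$. Then $F=G+D$, where $G$ is $\K$-convex and $D$ is delta-convex with control $h$.
\end{proposition}

\begin{proof}
For $\tau\in(0,1]$, let $F_\tau$ and $h_\tau$ be the piecewise affine interpolants of $F$ and $h$ with nodes $\tau\mathbb Z$. By \eqref{eq:three} and reflexivity, for each node $x$ there is $d(x)\in Y$ with $\Delta_\tau F(x)-d(x)\in\K$ and $\|d(x)\|\le\Delta_\tau h(x)$. Let $D_\tau$ be the piecewise affine curve with the same nodes that vanishes on $[0,\tau]$ and satisfies $\Delta_\tau D_\tau(x)=d(x)$ at each node. Then $F_\tau-D_\tau$ is $\K$-convex, and $D_\tau$ is delta-convex with control $h_\tau$.

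On any interval $[-\rho,\rho]$, the slopes of $D_\tau$ are bounded by the variation of $h_\tau'$. So the curves $D_\tau$ are equi-Lipschitz on bounded sets. By Tychonoff's theorem they have a cluster point $D$, as $\tau\to0$, for pointwise weak convergence. The curve $D$ is locally Lipschitz, and both convexity properties pass to the limit.
\end{proof}

\subsection{Estimates along parallel lines}

We measure the curvature of $F:\R^n\to Y$ along the line $\R\times\{t\}$ in two ways. For a finite set $S\subset[0,1]$, a number $\tau>0$ and an integer $J\ge1$, let
\[
\Sigma_S^\tau F(t):=\frac1\tau\sum_{s\in S}\Delta_{(\tau,0)}F(s,t),\qquad
\A_JF(t):=J^2\int_0^{2\pi}F(s,t)\cos(Js)\,ds .
\]
For a $\K$-convex mapping, one vector bounds these quantities on a whole family of parallel lines.

\begin{lemma}\label{lem:convex}
Let $G:\R^n\to Y$ be $\K$-convex. There is $e\in\K$ such that, for all $t\in[0,1]^{n-1}$:
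\begin{enumerate}[label=\alph*)]
\item $0\le\Sigma^\tau_SG(t)\le e$ whenever $\tau\le1$ and the intervals $(s-\tau,s+\tau)$, $s\in S$, are disjoint;
\item $0\le\A_JG(t)\le2e$ for every $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mapping $E(x):=G(x)+G(-x)-2G(0)$ is $\K$-convex and has values in $\K$. Put $e:=2\sum_vE(v)$, where $v$ runs over the vertices of the cube $[-14,14]^n$. Then $E\le e/2$ on this cube. For $x=(0,t)$ and $u=(14,0)$ we get
\[
\Delta_uG(x)\le\Delta_uG(x)+\Delta_uG(-x)=\Delta_uE(x)\le E(x+u)+E(x-u)\le e .
\]
Fix $\lambda\in\K^+$. The function $g:=\langle\lambda,G(\cdot,t)\rangle$ is convex, and the positive measure $g''$ satisfies
\[
g''\big((-7,7)\big)\le\frac{g(14)-g(7)}7-\frac{g(-7)-g(-14)}7\le\frac{\Delta_{14}g(0)}7\le\langle\lambda,e\rangle .
\]
Integration by parts gives $\tau^{-1}\Delta_\tau g(s)=\int(1-|\sigma-s|/\tau)^+\,g''(d\sigma)$ and
\begin{equation}\label{eq:parts}
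J^2\int_0^{2\pi}g(s)\cos(Js)\,ds=\int_0^{2\pi}(1-\cos Js)\,g''(ds).
\end{equation}
Thus a) and b) hold after applying any $\lambda\in\K^+$, and so they hold in $Y$.
\end{proof}

For a delta-convex mapping no common bound of this kind is available. However, lines within one wavelength of each other have a common bound whose norm is controlled on average.

\begin{lemma}\label{lem:delta}
Let $Y$ be a Banach lattice and let $D:\R^2\to Y$ be delta-convex. There is a constant $\kappa$ such that, for every $J$ and all nonempty finite sets $P_j\subset I_j:=[(j-1)/J,j/J]$,
\[
\frac1J\sum_{j=1}^J\Big\|\bigvee_{t\in P_j}|\A_JD(t)|\Big\|\le\kappa .
\]
\end{lemma}

\begin{proof}
Let $h$ be a control of $D$, and let $L$ be a Lipschitz constant of $h$ on a neighbourhood of $Q:=[0,2\pi]\times[0,1]$. We prove the inequality with $\kappa=3(4\pi+2)L$. Its left-hand side is continuous with respect to uniform convergence on $Q$. So, after convolving $D$ and $h$ with the same nonnegative mollifier, we may assume that both are smooth.

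Then $\|\partial^2_vD\|\le\partial_v^2h$ for all $v$. With $\omega:=h_{ss}+h_{tt}$, the choices $v=(1,0)$ and $v=(1,\pm1)$ give $\|D_{ss}\|\le\omega$ and $\|D_{st}\|\le\omega$. Put $u:=\A_JD$. By \eqref{eq:parts} and one more integration by parts,
\[
u(t)=\int_0^{2\pi}(1-\cos Js)D_{ss}(s,t)\,ds,\qquad u'(t)=-J\int_0^{2\pi}\sin(Js)D_{st}(s,t)\,ds .
\]
By \eqref{eq:sob}, $|u(t)|\le z_j:=\int_{I_j}(J|u|+|u'|)$ for all $t\in I_j$. Finally,
\[
\sum_{j=1}^J\|z_j\|\le3J\iint_Q\omega\le3J(4\pi+2)L
\]
by the divergence theorem.
\end{proof}

\section{Decomposition for general cones}\label{sec:cones}

We begin by showing that countably many curves, once compressed, fit into a single mapping of two variables.

\begin{lemma}\label{lem:stack}
Let $\gamma_\nu:\R\to Y$, $\nu\ge1$, be bounded Lipschitz curves that are $\B$-DC with control $s^2/2$. There are points $t_\nu\in[0,1]$, integers $J_\nu\ge1$ and a $\B$-DC mapping $F:\R^2\to Y$ with control $|x|^2$ such that
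\[
F(s,t_\nu)=J_\nu^{-2}\gamma_\nu(J_\nu s)\qquad\text{for all }s\text{ and }\nu .
\]
\end{lemma}

\begin{proof}
Choose smooth functions $\chi_\nu:\R\to[0,1]$ with pairwise disjoint supports in $[0,1]$, and points $t_\nu$ with $\chi_\nu(t_\nu)=1$. Let $F_\nu(s,t):=\chi_\nu(t)J^{-2}\gamma_\nu(Js)$. For $\lambda\in\B$, $g:=\langle\lambda,\gamma_\nu\rangle$ and $v=(a,b)$ we have, in the sense of distributions,
\[
\partial_v^2\langle\lambda,F_\nu\rangle=a^2\chi_\nu(t)g''(Js)+2abJ^{-1}\chi_\nu'(t)g'(Js)+b^2J^{-2}\chi_\nu''(t)g(Js).
\]
Here $g''\ge-1$, while $g$ and $g'$ are bounded uniformly in $\lambda$. Hence we can choose $J=J_\nu$ so large that $\sup\|F_\nu\|\le2^{-\nu}$ and
\[
\partial_v^2\langle\lambda,F_\nu\rangle\ge-(\chi_\nu+2^{-\nu})|v|^2\qquad\text{for all }\lambda\in\B\text{ and }v\in\R^2 .
\]
The series $F:=\sum_\nu F_\nu$ converges uniformly and $\partial_v^2\langle\lambda,F\rangle\ge-2|v|^2$, as required.
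\end{proof}

Let us call a finite family $k_1,\dots,k_q\in\K$ \emph{admissible} if $\|k_1+\dots+k_q\|\le1$. Our first test mapping has, for each family in a dense sequence, a line on which the vectors $k_i$ appear as jumps of the derivative at separate points.

\begin{proposition}\label{prop:first}
Let $Y$ be separable. There is a $\B$-DC mapping $F:\R^2\to Y$ with control $|x|^2$ that has the following properties.
\begin{enumerate}[label=\alph*)]
\item If $F$ is the sum of a $\K$-DC mapping and a delta-convex mapping, then there are $e\in\K$ and $\kappa>0$ such that
\begin{equation}\label{eq:first}
\sum_{i=1}^q\dist(e-k_i,\K)\le\kappa\qquad\text{for every admissible family }k_1,\dots,k_q .
\end{equation}
\item If $F$ is the sum of a $\K$-DC mapping and a G\^ateaux differentiable mapping, then there is $e\in\K$ with $k\le e$ for all $k\in\K\cap\Ball_Y$.
\end{enumerate}
\end{proposition}

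\begin{proof}
Let $\beta$ be the $1$-periodic function equal to $s(1-s)/2$ on $[0,1]$. Its derivative jumps by $1$ at each integer, and $\beta''=-1$ elsewhere. To an admissible family we attach the bounded Lipschitz curve
\[
\gamma(s):=\sum_{i=1}^q\beta(s-i/q)\,k_i .
\]
For $\lambda\in\B$ we have $\langle\lambda,\gamma\rangle''\ge-\sum_i\langle\lambda,k_i\rangle\ge-1$, so $\gamma$ is $\B$-DC with control $s^2/2$. Choose a sequence of admissible families that contains, for each $q$, a dense subset of the admissible families of length $q$. Let $F$ be given by Lemma~\ref{lem:stack} for the attached curves.

Suppose that $F=G_1-G_2+D$, where $G_1$ and $G_2$ are $\K$-convex, and let $e$ be the vector of Lemma~\ref{lem:convex} for $G_1$. Consider the $\nu$-th family $k_1,\dots,k_q$, and write $J=J_\nu$ and $t=t_\nu$. The sets
\[
S_i:=\{(a+i/q)/J:a=0,\dots,J-1\}\subset[0,1],\qquad i=1,\dots,q,
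\]
are disjoint, and the derivative of $F(\cdot,t)$ jumps by $k_i/J$ at each point of $S_i$. Therefore $\Sigma_{S_i}^\tau F(t)\to k_i$ as $\tau\to0^+$. For small $\tau$, Lemma~\ref{lem:convex} gives $\Sigma^\tau_{S_i}F(t)\le e+\Sigma^\tau_{S_i}D(t)$. It follows that
\begin{equation}\label{eq:liminf}
\sum_{i=1}^q\dist(e-k_i,\K)\le\liminf_{\tau\to0^+}\sum_{i=1}^q\|\Sigma_{S_i}^\tau D(t)\| .
\end{equation}
If $D$ is delta-convex with control $h$, the last sum is at most $\Sigma^\tau_Sh(t)$, where $S=\bigcup_iS_i$. By Lemma~\ref{lem:convex} applied to the real function $h$, this is bounded for small $\tau$ by a constant $\kappa$ independent of $\nu$. If $D$ is G\^ateaux differentiable, the right-hand side of \eqref{eq:liminf} is zero. Both assertions now follow by density.
\end{proof}

We can now say exactly when the B-DC class is contained in the order-theoretic one.

\begin{theorem}\label{thm:cone}
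Let $Y$ be separable and $Y=\K-\K$. The following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $\inte\K\ne\emptyset$.
\item For every lcs $X$, every $\B$-DC mapping $F:X\to Y$ is $\K$-DC.
\item Every delta-convex mapping $F:\R^2\to Y$ with control $|x|^2$ is $\K$-DC.
\item Every $\B$-DC mapping $F:\R^2\to Y$ with control $|x|^2$ is the sum of a $\K$-DC mapping and a G\^ateaux differentiable mapping.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume a), and choose $e$ with $e+\Ball_Y\subset\K$. Then $\langle\lambda,e\rangle\ge\|\lambda\|$ for all $\lambda\in\K^+$. So if $F$ is $\B$-DC with control $h$, both $F+he$ and $he$ are $\K$-convex. This proves b), and b) clearly implies c) and d).

Assume c). Let $(y_\nu)$ be dense in $\Ball_Y$. We apply Lemma~\ref{lem:stack} to the curves $\gamma_\nu(s)=\cos(s)\,y_\nu$, with the cone $\{0\}$ in place of $\K$. The resulting $F$ is delta-convex with control $|x|^2$, and $\A_{J_\nu}F(t_\nu)=\pi y_\nu$. Since $F$ is $\K$-DC, Lemma~\ref{lem:convex} provides $e$ with $\pi y_\nu\le2e$ for all $\nu$. Thus $2e-\pi\Ball_Y\subset\K$, and a) holds.

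Assume d), and take $e$ from Proposition~\ref{prop:first}\,b). If $y=k-k'$ with $k,k'\in\K$, then $y\le\|k\|e$. So $Y$ is the union of the closed sets $je-\K$, $j\ge1$, and Baire's theorem gives a).
\end{proof}

\section{Decomposition in Banach lattices}\label{sec:lattices}

In this section $Y$ is a Banach lattice, and \eqref{eq:first} reads $\sum_i\|(k_i-e)^+\|\le\kappa$. This inequality alone does not answer our question (see Remark~\ref{rem:both}), so we need another test mapping.

\subsection{A second obstruction}

\begin{definition}
Let $R>0$. We say that $Y$ \emph{has $R$-blocks} if there are an integer $m\ge1$ and a sequence $(y_i)\subset\K\cap\Ball_Y$ such that
\[
\sup_N\Big\|\sum_{i=1}^Ny_i\Big\|<\infty\qquad\text{and}\qquad\Big\|\bigvee_{(j-1)m<i\le jm}y_i\Big\|\ge R\quad\text{for all }j\ge1 .
\]
\end{definition}

\begin{proposition}\label{prop:second}
Suppose that $Y$ has $R$-blocks for every $R>0$. Then there is a $\B$-DC mapping $F:\R^2\to Y$ with control $|x|^2$ that is not the sum of a $\K$-DC mapping and a delta-convex mapping.
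\end{proposition}

\begin{proof}
We place the $m$ vectors of a block on $m$ strips that together fit within one wavelength. The resulting curvature across the strips is compensated by a convex term, which is small because the partial sums of $(y_i)$ are bounded.

Fix a smooth $\psi:\R\to[0,1]$ with support in $(-\frac12,\frac12)$ and $\psi(0)=1$. Set $M:=2(\|\psi'\|_\infty^2+\|\psi''\|_\infty)$ and
\[
\phi(\sigma,\tau):=\psi(\tau)\cos\sigma+M\sqrt{1+\tau^2}.
\]
For $v=(a,b)$,
\[
\partial_v^2\phi=-a^2\psi\cos\sigma-2ab\,\psi'\sin\sigma+b^2\big(\psi''\cos\sigma+M(1+\tau^2)^{-3/2}\big).
\]
Since $2|ab\,\psi'|\le a^2+b^2(\psi')^2$ and $(5/4)^{3/2}<2$, we obtain
\begin{equation}\label{eq:phi}
\partial^2_v\phi\ge-2a^2\quad\text{if }|\tau|<\tfrac12,\qquad \partial^2_v\phi\ge0\quad\text{if }|\tau|\ge\tfrac12 .
\end{equation}

Given $\nu\ge1$, take $m$ and $(y_i)$ as in the definition with $R=4^\nu$. For an integer $J$, put $N:=mJ$, $t_i:=(i-\frac12)/N$ and
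\[
F_\nu(s,t):=J^{-2}\sum_{i=1}^N\phi\big(Js,N(t-t_i)\big)\,y_i .
\]
For each $t$, at most one index satisfies $|N(t-t_i)|<\frac12$. Also $0\le\langle\lambda,y_i\rangle\le1$ for $\lambda\in\B$. Hence \eqref{eq:phi} gives $\partial_v^2\langle\lambda,F_\nu\rangle\ge-2a^2$, and $F_\nu$ is $\B$-DC with control $|x|^2$. Moreover, $|\phi(\sigma,\tau)|\le1+M+M|\tau|$, and so
\[
\|F_\nu(s,t)\|\le(1+2M)\,\frac mJ\,(1+|t|)\,\Big\|\sum_{i=1}^Ny_i\Big\| .
\]
We choose $J=J_\nu$ so large that $\|F_\nu(s,t)\|\le1+|t|$, and so that $J_1<J_2<\cdots$. Then $F:=\sum_\nu2^{-\nu}F_\nu$ converges locally uniformly and is $\B$-DC with control $|x|^2$.

Suppose that $F=G_1-G_2+D$, with $G_1,G_2$ $\K$-convex and $D$ delta-convex. Take $e$ from Lemma~\ref{lem:convex} for $G_1$, and $\kappa$ from Lemma~\ref{lem:delta} for $D$. Fix $\nu$, with its data $m$, $J$, $y_i$ and $t_i$. Since the frequencies are distinct, $\A_JF=2^{-\nu}\A_JF_\nu$. Therefore
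\[
\pi2^{-\nu}y_i=\A_JF(t_i)\le2e+|\A_JD(t_i)|,\qquad i=1,\dots,N .
\]
The points $t_i$ with $(j-1)m<i\le jm$ lie in $I_j$. We take the supremum over these indices, then take norms, and then average over $j=1,\dots,J$. This gives $\pi2^{-\nu}4^\nu\le2\|e\|+\kappa$, which is false for large $\nu$.
\end{proof}

\subsection{The characterization}

The following is our main result. Either summand in a) is allowed to be $\{0\}$.

\begin{theorem}\label{thm:main}
For a separable Banach lattice $Y$, the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $Y$ is lattice isomorphic to $L^1(\mu)\oplus C(T)$ for some measure $\mu$ and some compact space $T$.
\item For every lcs $X$, every $\B$-DC mapping $F:X\to Y$ is the sum of a $\K$-convex mapping and a delta-convex mapping.
\item Every $\B$-DC mapping $F:\R^2\to Y$ with control $|x|^2$ is the sum of a $\K$-DC mapping and a delta-convex mapping.
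\end{enumerate}
\end{theorem}

\begin{remark}[before the proof]\label{rem:both}
Both test mappings are needed. The lattice $c_0$ has no $R$-blocks for $R>1$, but its unit vectors violate \eqref{eq:first}. On the other hand, let $Y$ be the completion of $L^1(0,\infty)+\R\mathbf 1$ in the norm $\sup_{|E|=1}\int_E|y|$. It satisfies \eqref{eq:first} with $e=\mathbf 1$ and $\kappa=1$. Yet for every integer $R\ge1$ it has $R$-blocks, given by $m=R$ and $y_i=R\,\mathbf 1_{[(i-1)/R,\,i/R]}$.
\end{remark}

\begin{proof}
Assume a). A lattice isomorphism only multiplies controls by constants, so we may take $Y=L^1(\mu)\oplus C(T)$ with the maximum norm. Let $F=(F_1,F_2)$ be $\B$-DC with control $h$, and put
\[
G:=(0,F_2+h\mathbf 1),\qquad D:=(F_1,-h\mathbf 1).
\]
By \eqref{eq:three}, $G$ is $\K$-convex. The identity $\|y\|_1=\int y\,d\mu+2\|y^-\|_1$ shows that
\[
\|\Delta_uD\|\le\|\Delta_uF_1\|_1+\Delta_uh\le\Delta_u\Big(\int F_1\,d\mu+3h\Big),
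\]
so $D$ is delta-convex. This proves b), and b) implies c).

Now assume c). By Proposition~\ref{prop:first}, inequality \eqref{eq:first} holds for some $e\ge0$ and $\kappa>0$. By Proposition~\ref{prop:second}, there is $R>0$ such that $Y$ has no $R$-blocks. Put $\delta:=1/(4R)$. As in the theory of cone absolutely summing operators \cite[Chapter~IV]{Sch}, define
\[
\ell(u):=\sup\Big\{\sum_{i=1}^q\|u_i\|:q\ge1,\ u_i\ge0,\ \sum_{i=1}^qu_i=u\Big\}\in[0,+\infty],\qquad u\ge0 .
\]
This functional is positively homogeneous, and $\ell(u)\ge\|u\|$. By the Riesz decomposition property it is additive, and hence monotone. We deduce a) in four steps.

\medskip
\noindent\emph{Claim 1: $\ell((k-e)^+)\le\kappa$ for every $k\in\K\cap\Ball_Y$.}

Let $u:=(k-e)^+=\sum_iu_i$ with $u_i\ge0$. Choose $\lambda_i\in\B$ with $\langle\lambda_i,u_i\rangle=\|u_i\|$, and let $\mu_i\in\B$ be as in \ref{L1}. Fix $\varepsilon>0$. Since $\bigvee_i\mu_i=\sum_i\mu_i$, the Riesz--Kantorovich formula gives $k_i\ge0$ with $\sum_ik_i=k$ and $\sum_i\langle\mu_i,k-k_i\rangle\le\varepsilon$. For each $i$ we have $u\le(k_i-e)^++(k-k_i)$. So, by \eqref{eq:first},
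\[
\sum_i\|u_i\|\le\Big\langle\bigvee_i\lambda_i,u\Big\rangle=\sum_i\langle\mu_i,u\rangle\le\sum_i\|(k_i-e)^+\|+\varepsilon\le\kappa+\varepsilon ,
\]
and the claim follows.

If $c$ is a component of $e$, then $(2c-e)^+=c$. Thus Claim~1 yields
\begin{equation}\label{eq:comp}
\ell(c)\le\kappa\qquad\text{for every component }c\text{ of }e\text{ with }\|c\|\le\tfrac12 .
\end{equation}
By Zorn's lemma, choose a maximal family $(c_\alpha)$, possibly empty, of pairwise disjoint nonzero components of $e$ with $\ell(c_\alpha)\le\delta$.

\medskip
\noindent\emph{Claim 2: the series $c:=\sum_\alpha c_\alpha$ converges to a component of $e$, and $\ell(c)<\infty$.}

Suppose that $\sum_\alpha\ell(c_\alpha)=\infty$. By summing over disjoint finite subfamilies we obtain disjoint components $d_1,d_2,\dots$ of $e$ with $\delta\le\ell(d_i)\le2\delta$. The vectors $y_i:=d_i/(2\delta)$ lie in $\K\cap\Ball_Y$, and their partial sums are at most $e/(2\delta)$. Take an integer $m>\kappa/\delta$. The supremum of any $m$ of the $d_i$ equals their sum. This sum is a component at which $\ell$ exceeds $\kappa$, so its norm exceeds $\frac12$ by \eqref{eq:comp}. Hence the supremum of any $m$ of the $y_i$ has norm greater than $1/(4\delta)=R$, contrary to the choice of $R$.

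Therefore $\sum_\alpha\|c_\alpha\|\le\sum_\alpha\ell(c_\alpha)<\infty$. By \ref{L2}, the sum $c$ and all its tails are components of $e$. Some tail has norm at most $\frac12$, so \eqref{eq:comp} and additivity give $\ell(c)<\infty$.

\medskip
Put $e_0:=e-c$, and consider the mutually disjoint ideals
\[
Y_1:=\{y\in Y:|y|\wedge e_0=0\},\qquad Y_\infty:=\{y\in Y:|y|\le\rho e_0\text{ for some }\rho>0\}.
\]
Note that $Y_1$ is closed and contains $c$.

\medskip
\noindent\emph{Claim 3: $Y_1$ is lattice isomorphic to some $L^1(\mu)$.}

Let $k\in Y_1\cap\K\cap\Ball_Y$. Then $k\wedge e\le k\wedge c+k\wedge e_0\le c$, so that $k\le c+(k-e)^+$ and $\ell(k)\le\ell(c)+\kappa$. Thus $y\mapsto\ell(|y|)$ is an equivalent lattice norm on $Y_1$. It is additive on the positive cone, and \ref{L3} applies.

\medskip
\noindent\emph{Claim 4: $Y=Y_1\oplus Y_\infty$, and $Y_\infty$ is lattice isomorphic to some $C(T)$.}

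Let $k\in\K\cap\Ball_Y$, and set
\[
\theta:=\kappa/\delta,\qquad u:=(k-e)^+,\qquad v:=(u-\theta e)^+,\qquad w_j:=e_0\wedge(jv),\quad j\ge1 .
\]
We first show that $v\in Y_1$. We have $e\le u/\theta+(e-u/\theta)^+$, and the last term is disjoint from $v$. Hence $w_j\le u/\theta$. The sequence $(w_j)$ is increasing, so by Claim~1,
\[
\sum_j\|w_{j+1}-w_j\|\le\sum_j\ell(w_{j+1}-w_j)\le\ell(u/\theta)\le\delta .
\]
Thus $w_j$ converges to some $w\le u/\theta$, and $\ell(w)\le\delta$. Passing to the limit in the identity $(2w_j)\wedge e_0=w_{2j}$ gives $(2w)\wedge e_0=w$, that is, $w\wedge(e_0-w)=0$. So $w$ is a component of $e_0$, and hence a component of $e$ disjoint from every $c_\alpha$. By maximality, $w=0$. In particular $w_1=0$, which means that $v\in Y_1$.

Now
\[
k\le e+u\le(1+\theta)e+v=\big[(1+\theta)c+v\big]+(1+\theta)e_0 ,
\]
and the bracket belongs to $Y_1$. By the Riesz decomposition property, $k=k'+k''$ with $k'\in Y_1$ and $0\le k''\le(1+\theta)e_0$. This proves that $Y=Y_1\oplus Y_\infty$. Consequently $Y_\infty$ is the disjoint complement of $Y_1$, and so it is closed. If $k\in Y_\infty$, then $k'=0$ and $k\le(1+\theta)e_0$. Therefore $[-e_0,e_0]$ is the unit ball of an equivalent lattice norm on $Y_\infty$, and \ref{L3} applies again.

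\medskip
Claims~3 and~4 give a).
\end{proof}

\section{Applications to the spaces of mathematical programming}\label{sec:appl}

We say that $(Y,\K)$ has the \emph{decomposition property} if statement b) of Theorem~\ref{thm:main} holds. In all the negative cases below, statement c) fails as well.

\subsection{Infinite programming}

In \cite[Section~5.1]{CLP}, a system $\phi_t(x)\le0$, $t\in T$, is encoded by a mapping into the continuous functions with compact support on a locally compact Hausdorff space $T$. The completion of this space in the uniform norm is $C_0(T)$.

\begin{corollary}\label{cor:C0}
If $T$ is second countable, then $C_0(T)$ has the decomposition property if and only if $T$ is compact.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. Conversely, suppose that statement a) of that theorem holds for $C_0(T)$. Finite sums of disjoint unit vectors in $C_0(T)$ have norm one, so the $L^1$ summand is finite-dimensional. Hence the unit ball has an upper bound $e\in C_0(T)$. Then $e\ge1$ on $T$, and $T$ is compact.
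\end{proof}

\subsection{Stochastic programming}

Almost sure constraints, and bounds $\|\Phi(x)^+\|_p\le1$ on their violation, lead to mappings with values in $L^p(\mu)$. The space $L^1(\mu)\oplus C(T)$ is reflexive only when it is finite-dimensional. So Proposition~\ref{prop:line}, Theorem~\ref{thm:main} and Remark~\ref{rem:general} give the following statement.

\begin{corollary}\label{cor:Lp}
Let $Y$ be an infinite-dimensional separable reflexive Banach lattice, for instance $\ell^p$ or $L^p(0,1)$ with $1<p<\infty$. Every $\B$-DC mapping $\R^n\to Y$ is the sum of a $\K$-convex mapping and a delta-convex mapping if and only if $n=1$.
\end{corollary}

A mapping with bounded second derivatives is delta-convex, and hence $\B$-DC, with a quadratic control. If its values are symmetric matrices, it is also $\K$-DC \cite[Theorem~1]{Dol}. In $L^p$ the latter conclusion requires more smoothness, and we can determine how much. For noninteger $r$, we denote by $C^r$ the usual H\"older class.

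\begin{theorem}\label{thm:smooth}
Let $Y=L^p(\mu)$ be infinite-dimensional, with $1\le p<\infty$, and let $r>2$ be noninteger. Every compactly supported $F\in C^r(\R^n,Y)$ is $\K$-DC if and only if
\[
r>2+\frac{n-1}p .
\]
\end{theorem}

\begin{proof}
Put $\varepsilon:=r-2-(n-1)/p$, and suppose first that $\varepsilon>0$. Take $\eta\in C_c^\infty(\R^n)$ with integral one and vanishing moments of orders $1,\dots,\lfloor r\rfloor$. Set $\eta_j:=2^{jn}\eta(2^j\cdot)$, $F_0:=\eta_0*F$ and $F_j:=(\eta_j-\eta_{j-1})*F$ for $j\ge1$. Then $F=\sum_jF_j$ uniformly, the supports lie in a fixed cube, and Taylor's formula gives $\sup\|\partial^\alpha F_j\|=O(2^{j(|\alpha|-r)})$ for each multi-index $\alpha$. Here and below, the implied constants do not depend on $j$.

Fix $j$, put $\delta:=2^{-j}$, and cover the support of $F_j$ by $O(\delta^{-n})$ cubes $Q$ of side $\delta$, with centres $x_Q$ in a fixed bounded set. Applying \eqref{eq:sob} in each variable to the second derivatives of $F_j$, we find $y_Q\ge0$ such that
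\[
\|y_Q\|=O(\delta^{r-2}),\qquad |\partial_v^2F_j(x)|\le|v|^2y_Q\quad\text{for all }x\in Q\text{ and }v\in\R^n .
\]
Define the functions $a:=(\delta\sum_Qy_Q^p)^{1/p}$ and $b_Q:=a^{1-p}y_Q^p$, with $b_Q=0$ where $a=0$. Then
\[
\|a\|=O(\delta^\varepsilon),\qquad y_Q\le a+b_Q,\qquad \delta\sum_Qb_Q=a .
\]
The function $\omega_Q(x):=(1+n)^{3/2}\,\delta\sqrt{\delta^2+|x-x_Q|^2}$ is convex, and $\partial_v^2\omega_Q\ge|v|^2$ on $Q$. Hence both
\[
H_j(x):=|x|^2a+\sum_Q\omega_Q(x)\,b_Q
\]
and $H_j+F_j$ are $\K$-convex. Moreover, $0\le H_j(x)\le O(1+|x|^2)\,a$. So $H:=\sum_jH_j$ converges locally uniformly, and $F=(F+H)-H$ is $\K$-DC.

Suppose now that $\varepsilon\le0$, so that $n\ge2$. Choose pairwise disjoint positive unit vectors $y_{j,z}\in Y$, indexed by $j\ge1$ and $z\in\{1,\dots,2^j\}^{n-1}$. Take $\psi\in C_c^\infty((-\frac12,\frac12)^{n-1})$ with $\psi(0)=1$, and $\zeta\in C_c^\infty(\R)$ equal to one on $[0,2\pi]$. Define
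\[
F(s,t):=\zeta(s)\sum_{j\ge1}2^{-jr}\cos(2^js)\sum_z\psi(2^jt-z)\,y_{j,z}.
\]
The derivatives of order $k$ of the $j$-th term are $O(2^{j(k-r)})$. Since $r$ is not an integer, $F\in C^r$. If $F$ were $\K$-DC, Lemma~\ref{lem:convex} would give $e\in Y$ with
\[
\pi2^{j(2-r)}y_{j,z}=\A_{2^j}F(2^{-j}z)\le2e\qquad\text{for all }j\text{ and }z .
\]
By disjointness, $\|2e\|^p\ge\pi^p\sum_j2^{j(n-1)}2^{jp(2-r)}=\pi^p\sum_j2^{-jp\varepsilon}=\infty$, a contradiction.
\end{proof}

\subsection{Semidefinite programming}

For matrices of a fixed size, the positive semidefinite cone has interior points, and Theorem~\ref{thm:cone} applies. For operators the answer depends on the norm. Let $\mathcal S_p$ be the self-adjoint part of the Schatten class on $\ell^2$, ordered by the positive semidefinite cone, where $\mathcal S_\infty$ consists of compact operators.

\begin{corollary}
For $1\le p\le\infty$, the space $\mathcal S_p$ has the decomposition property if and only if $p=1$.
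\end{corollary}

\begin{proof}
In $\mathcal S_1$ we have $\dist(A,\K)=\Tr A^-$ and $\|A\|_1=\Tr A+2\Tr A^-$. So a $\B$-DC mapping $F$ with control $h$ is delta-convex with control $\Tr F+2h$.

For $p>1$, the diagonal operators form a copy of $\ell^p$, or of $c_0$ if $p=\infty$. The inclusion of this copy and the projection onto it are positive contractions, and such operators preserve the three conditions in \eqref{eq:three}. Hence the counterexamples given by Corollaries~\ref{cor:C0} and~\ref{cor:Lp} remain counterexamples in $\mathcal S_p$.
\end{proof}

\section{Conclusions}

We have compared the B-DC mappings of \cite{CLP} with the two older notions of a vector-valued DC mapping. The outcome is the following.
\begin{enumerate}[label=\arabic*)]
\item On the line, and for reflexive range spaces, a $\B$-DC mapping is a $\K$-convex mapping plus a delta-convex mapping with the same control (Proposition~\ref{prop:line}).
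\item From dimension two on, such a decomposition, even with an arbitrary control, characterizes $L^1(\mu)\oplus C(T)$ among separable Banach lattices (Theorem~\ref{thm:main}). In every other separable lattice, the $\B$-DC class is not contained in the linear span of the older classes.
\item For a generating cone in a separable space, the order-theoretic framework covers all $\B$-DC mappings exactly when the cone has an interior point. Allowing a differentiable perturbation does not change this (Theorem~\ref{thm:cone}).
\item For compactly supported mappings $\R^n\to L^p$, two bounded derivatives give the $\B$-DC property, while the threshold for the $\K$-DC property is $2+(n-1)/p$ derivatives (Theorem~\ref{thm:smooth}).
\item We have not characterized the decomposition property for nonseparable lattices or for general cones. For a general cone in a separable space, \eqref{eq:first} is a necessary condition.
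\end{enumerate}

\begin{thebibliography}{9}

\bibitem{CLP} R.~Correa, M.~A. L\'opez and P.~P\'erez-Aros. Optimality conditions in DC constrained mathematical programming problems. arXiv:2207.14059, 2022.

\bibitem{Dol} M.~V. Dolgopolik. DC semidefinite programming and cone constrained DC optimization. arXiv:2102.01481v1, 2021.

\bibitem{DVZ} J.~Duda, L.~Vesel\'y and L.~Zaj\'\i\v{c}ek. On d.c.\ functions and mappings. \emph{Atti Sem. Mat. Fis. Univ. Modena}, 51:111--138, 2003.

\bibitem{KM} E.~Kopeck\'a and J.~Mal\'y. Remarks on delta-convex functions. \emph{Comment. Math. Univ. Carolin.}, 31:501--510, 1990.

\bibitem{LB} T.~Lipp and S.~Boyd. Variations and extension of the convex--concave procedure. \emph{Optim. Eng.}, 17:263--287, 2016.

\bibitem{MN} P.~Meyer-Nieberg. \emph{Banach Lattices}. Springer, Berlin, 1991.

\bibitem{Sch} H.~H. Schaefer. \emph{Banach Lattices and Positive Operators}. Springer, Berlin, 1974.

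\bibitem{VZ89} L.~Vesel\'y and L.~Zaj\'\i\v{c}ek. Delta-convex mappings between Banach spaces and applications. \emph{Dissertationes Math.}, 289, 1989.

\bibitem{VZ06} L.~Vesel\'y and L.~Zaj\'\i\v{c}ek. On connections between delta-convex mappings and convex operators. \emph{Proc. Edinb. Math. Soc.}, 49:739--751, 2006.

\end{thebibliography}

\end{document}
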